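\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wF}{\tilde{\mathcal{F}}}
\newcommand{\SG}{S^{\mathrm{G}}}
\newcommand{\SO}{S^{\ast}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{A Short Proof of the Tight Greedy Bound\\ for $\gamma$-$\alpha$-Augmentable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the greedy algorithm for maximizing a monotone, weakly $\gamma$-$\alpha$-augmentable function under a cardinality constraint. Disser and Weckbecker showed that its approximation ratio is exactly $\frac{\alpha}{\gamma}\cdot\frac{\e^{\alpha}}{\e^{\alpha}-1}$. We give a short, self-contained proof in which one three-term estimate replaces the case analysis behind the lower bound. The estimate holds for all sets, not only for greedy solutions. It therefore also yields their tight bound for $\alpha$-augmentable functions, and it shows that the ratio is tight for the non-weak notion of $\gamma$-$\alpha$-augmentability, which they posed as an open problem. Our instances work for every tie-breaking rule.
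\end{abstract}

\section{Introduction}

We study the problem
\[
\max\{f(X)\mid X\subseteq U,\ |X|\leq k\},
\]
where $U$ is finite and $f\colon2^{U}\to\R_{\geq0}$ is monotone. All function classes below consist of such functions. We write $X+y:=X\cup\{y\}$ and call $f(y\mid X):=f(X+y)-f(X)$ the \emph{gain} of $y$ at $X$.

The \emph{greedy algorithm} starts from $\SG_{0}=\emptyset$ and sets $\SG_{i}=\SG_{i-1}+x_{i}$, where $x_{i}\notin\SG_{i-1}$ has maximum gain at $\SG_{i-1}$. Ties are broken in an arbitrary, fixed way. Let $\bar{k}\in\{1,\dots,|U|\}$ be the first index such that no element has positive gain at $\SG_{\bar{k}}$, and let $\SO_{k}$ be an optimum solution for cardinality $k$. The \emph{approximation ratio} on a class of functions is the supremum of $f(\SO_{k})/f(\SG_{k})$ over all $f$ in the class and all $1\leq k\leq|U|$. Throughout, $\frac{0}{0}:=1$.

For submodular functions, this ratio is $\frac{\e}{\e-1}$~\cite{NWF}. Three other classes with a bounded ratio are relevant here. The first goes back to Das and Kempe, and the second is due to Bernstein et al.

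\begin{defn}[\cite{DK,DW}]
For $\gamma\in(0,1]$, the class $\wF_{\gamma}$ of functions of \emph{weak submodularity ratio} at least $\gamma$ consists of all $f$ such that, for all $X\in\{\SG_{0},\dots,\SG_{\bar{k}}\}$ and $Y\subseteq U$,
\[
\sum_{y\in Y}f(y\mid X)\geq\gamma\bigl(f(X\cup Y)-f(X)\bigr).
\]
\end{defn}

\begin{defn}[\cite{BDGH}]
For $\alpha\geq1$, the class $\cF_{\alpha}$ of \emph{$\alpha$-augmentable} functions consists of all $f$ such that, for all $X,Y\subseteq U$ with $Y\nsubseteq X$,
\[
|Y|\max_{y\in Y}f(y\mid X)\geq f(X\cup Y)-\alpha f(X).
\]
\end{defn}

For the third class, let $(U,\I)$ be an \emph{independence system}, i.e., $\I\subseteq2^{U}$ is non-empty and closed under subsets. A \emph{basis} of $Z\subseteq U$ is a maximal subset of $Z$ in $\I$. The system has \emph{rank quotient} at least $q$ if $|B|\geq q|B'|$ whenever $B$ and $B'$ are bases of the same set. The class $\cF_{q}$ consists of the \emph{weighted rank functions} $f(X)=\max\{w(J)\mid J\subseteq X,\ J\in\I\}$ of such systems, with weights $w\colon U\to\R_{\geq0}$. As in~\cite{DW}, the name of the index distinguishes $\cF_{q}$ from $\cF_{\alpha}$.

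Disser and Weckbecker introduced a common generalization.

\begin{defn}[\cite{DW}]
Let $\gamma\in(0,1]$ and $\alpha\geq\gamma$. A function $f$ is \emph{$\gamma$-$\alpha$-augmentable} if, for all $X,Y\subseteq U$ with $Y\nsubseteq X$,
\begin{equation}\label{eq:aug}
|Y|\max_{y\in Y}f(y\mid X)\geq\gamma f(X\cup Y)-\alpha f(X).
\end{equation}
It is \emph{weakly $\gamma$-$\alpha$-augmentable} if this holds whenever $X\in\{\SG_{0},\dots,\SG_{\bar{k}}\}$. We denote the two classes by $\cF_{\gamma,\alpha}\subseteq\wF_{\gamma,\alpha}$.
\end{defn}

By averaging, a sufficient condition for \eqref{eq:aug} is
\begin{equation}\label{eq:sum}
\gamma f(X\cup Y)\leq\alpha f(X)+\sum_{y\in Y}f(y\mid X).
\end{equation}

\paragraph{Our results.}
The main result of~\cite{DW} has two parts, and we prove both directly from the definitions. The first part places the new class relative to the earlier ones (cf.~Propositions~\ref{prop:inclusion} and~\ref{prop:separation}).

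\begin{thm}[{\cite[Theorem~1.5]{DW}}]\label{thm:classes}
Let $\gamma,q\in(0,1]$, $\alpha\geq1$, $\gamma'\in(0,1)$, and $\alpha'\geq\gamma'$. Then $\wF_{\gamma}\cup\cF_{\alpha}\cup\cF_{q}$ is contained in $\wF_{\gamma,\max\{\alpha,1/q\}}$ and does not contain $\wF_{\gamma',\alpha'}$.
\end{thm}

The second part is the tight bound, which is our focus (cf.~Theorems~\ref{thm:upper} and~\ref{thm:lower}). Its entire proof is in Section~\ref{sec:main}, which does not use Section~\ref{sec:classes}.

\begin{thm}[{\cite[Theorem~1.6]{DW}}]\label{thm:main}
For all $\gamma\in(0,1]$ and $\alpha\geq\gamma$, the greedy algorithm has approximation ratio exactly
\[
\frac{\alpha}{\gamma}\cdot\frac{\e^{\alpha}}{\e^{\alpha}-1}
\]
on $\wF_{\gamma,\alpha}$.
\end{thm}

The difficulty lies in showing that a bad instance is augmentable. In~\cite[Lemma~3.5]{DW}, this takes six cases, a description of the whole greedy run, and a derivative estimate for an auxiliary rational function. A second case analysis \cite[Proposition~3.8]{DW} extends the lower bound to $\cF_{\alpha}$.

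We build the instance from two quantities $r$ and $h$ and write it in two ways, each of which displays the gain of one type of element. Together they split the value of $X\cup Y$ into three terms, and bounding each term gives \eqref{eq:sum}. This needs no case distinction and no information about $X$, so the following comes for free.

\begin{cor}\label{cor:strong}
For every tie-breaking rule, Theorem~\ref{thm:main} also holds with $\cF_{\gamma,\alpha}$ in place of $\wF_{\gamma,\alpha}$. In particular, the ratio on $\cF_{\alpha}=\cF_{1,\alpha}$ is exactly $\alpha\cdot\frac{\e^{\alpha}}{\e^{\alpha}-1}$ for all $\alpha\geq1$.
\end{cor}

The case $\gamma=1$ is \cite[Corollary~1.7]{DW}. The general case answers a question in \cite[Section~4]{DW}, and we are not aware of an earlier answer.

\paragraph{Related Work.}
The upper bound in Theorem~\ref{thm:main} uses the classical argument of Nemhauser, Wolsey, and Fisher~\cite{NWF}. Das and Kempe~\cite{DK} adapted it to the submodularity ratio, Bernstein et al.~\cite{BDGH} to $\cF_{\alpha}$, and Disser and Weckbecker~\cite{DW} to $\wF_{\gamma,\alpha}$. We only condense it. Jenkyns~\cite{J} and Korte and Hausmann~\cite{KH} established the ratio $1/q$ on $\cF_{q}$, and we borrow their comparison of weight levels in Section~\ref{sec:classes}.

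Tight instances with one block of geometrically decreasing gains and one optimal block were given by Conforti and Cornu\'ejols~\cite{CC} for bounded curvature. Bian et al.~\cite{BBKT} handled the submodularity ratio by applying a convex quadratic to the optimal block. Disser and Weckbecker~\cite{DW} extended that function to all $\alpha$, passed to its monotone closure, and added a gate element without which the optimal block has no value.

Their function is the closest to ours: after scaling, it has the form \eqref{eq:F} below with other choices of $r$ and $h$. We remove the gate, make both blocks symmetric, and replace the quadratic by a linear function whose first step is discounted by $\gamma$. A similar discount on the first elements of the optimum occurs in the hardness construction of Harshaw et al.~\cite{HFWK}. Our main contribution is the verification in Lemma~\ref{lem:aug}.

\section{Relating the Function Classes}\label{sec:classes}

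This section establishes Theorem~\ref{thm:classes}. For weighted rank functions we use a standard exchange argument (cf.~\cite[Lemma~3.1]{DW}).

\begin{lem}\label{lem:exchange}
Let $f\not\equiv0$ be the weighted rank function of $(U,\I)$ and $w$, and let $0\leq i\leq\bar{k}$. Then $\SG_{i}\in\I$. Moreover, if $\SG_{i}+y\notin\I$ and $T+y\in\I$ for some $T\subseteq\SG_{i}$, then $\SG_{i}\setminus T$ contains an element of weight at least $w(y)$.
\end{lem}

\begin{proof}
We use induction on $i$, starting from $\SG_{0}\in\I$. Suppose that $\SG_{i}\in\I$, and let $y$ and $T$ be as stated. Then $T\neq\SG_{i}$, so there is a smallest $j\leq i$ with $x_{j}\notin T$. Both $\SG_{j-1}+y\subseteq T+y$ and $\SG_{j}$ are independent, and the greedy choice gives $w(x_{j})\geq w(y)$.

Consequently, if $\SG_{i}+y\notin\I$, no independent subset of $\SG_{i}+y$ is heavier than $\SG_{i}$, and $y$ has gain zero. For $i<\bar{k}$, the element $x_{i+1}$ has positive gain (for $i=0$ because $f\not\equiv0$). Hence $\SG_{i+1}\in\I$.
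\end{proof}

Condition \eqref{eq:aug} gets weaker when $\gamma$ decreases or $\alpha$ increases. The inclusion in Theorem~\ref{thm:classes} thus reduces to the following.

\begin{prop}\label{prop:inclusion}
For $\gamma,q\in(0,1]$ and $\alpha\geq1$, we have $\cF_{\alpha}\subseteq\wF_{1,\alpha}$, $\wF_{\gamma}\subseteq\wF_{\gamma,\gamma}$, and $\cF_{q}\subseteq\wF_{1,1/q}$.
\end{prop}

\begin{proof}
The first inclusion holds by definition, and the second by \eqref{eq:sum}. For the third, let $f\in\cF_{q}$, where we may assume $f\not\equiv0$. Let $X=\SG_{i}$ with $i\leq\bar{k}$, let $Y\subseteq U$, and choose an independent set $J\subseteq X\cup Y$ of weight $f(X\cup Y)$. Put $K:=\{y\in J\setminus X\mid X+y\in\I\}$ and $L:=J\setminus K$. Each $y\in K$ lies in $Y$ and has gain $w(y)$ at $X$.

For $\tau>0$, let $X_{\tau}$ and $L_{\tau}$ consist of the elements of weight at least $\tau$ in $X$ and $L$, respectively. Each $y\in L_{\tau}\setminus X_{\tau}$ satisfies $X+y\notin\I$, so Lemma~\ref{lem:exchange} rules out $X_{\tau}+y\in\I$. Hence $X_{\tau}$ is a basis of $X_{\tau}\cup L_{\tau}$. Since $L_{\tau}$ extends to a basis of this set, $|L_{\tau}|\leq|X_{\tau}|/q$. Integrating over $\tau$ gives $w(L)\leq w(X)/q=f(X)/q$. Therefore
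\[
f(X\cup Y)=w(L)+w(K)\leq\frac{1}{q}f(X)+\sum_{y\in Y}f(y\mid X).\qedhere
\]
\end{proof}

For the separation, the gate element of~\cite{DW} suffices on its own.

\begin{prop}\label{prop:separation}
For $\gamma,q\in(0,1]$, $\alpha\geq1$, and $\gamma'\in(0,1)$, we have $\cF_{\gamma',\gamma'}\nsubseteq\wF_{\gamma}\cup\cF_{\alpha}\cup\cF_{q}$.
\end{prop}

\begin{proof}
Let $|U|\geq1+1/\gamma$ and fix $z\in U$. Set $f(X):=|X|-1+\gamma'$ if $z\in X$, and $f(X):=0$ otherwise. Unless $z\in Y\setminus X$, we have $f(X\cup Y)=f(X)+\sum_{y\in Y}f(y\mid X)$. If $z\in Y\setminus X$, then
\[
|Y|\,f(z\mid X)=|Y|(|X|+\gamma')\geq\gamma'(|X|+|Y|)\geq\gamma'f(X\cup Y).
\]
Thus $f\in\cF_{\gamma',\gamma'}$.

The gains at $\emptyset$ sum to $\gamma'<1\leq\gamma f(U)$, so $f\notin\wF_{\gamma}$. For $y\neq z$, we have $f(\{y\})=0$, $f(\{z\})=\gamma'$, and $f(\{y,z\})=1+\gamma'>2\gamma'$. Taking $X=\emptyset$ and $Y=\{y,z\}$ shows that $f\notin\cF_{\alpha}$. The same values show that $f$ is not subadditive, so $f\notin\cF_{q}$.
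\end{proof}

\section{$\gamma$-$\alpha$-Augmentability}\label{sec:main}

We now prove Theorem~\ref{thm:main} and Corollary~\ref{cor:strong}. Fix $\gamma\in(0,1]$ and $\alpha\geq\gamma$. We begin with the upper bound, which holds even if the algorithm stops after $\bar{k}$ steps.

\begin{thm}\label{thm:upper}
Let $f\in\wF_{\gamma,\alpha}$, $1\leq k\leq|U|$, and $\ell:=\min\{k,\bar{k}\}$. Then
\[
f(\SG_{k})\geq f(\SG_{\ell})\geq\frac{\gamma}{\alpha}(1-\e^{-\alpha})f(\SO_{k}).
\]
\end{thm}

\begin{proof}
The numbers $d_{i}:=\gamma f(\SO_{k})-\alpha f(\SG_{i})$ are non-increasing, and the claim is that $d_{\ell}\leq\e^{-\alpha}\gamma f(\SO_{k})$. We may therefore assume $d_{i}>0$ for all $i\leq\ell$. As $\alpha\geq\gamma$, this forces $\SO_{k}\nsubseteq\SG_{i}$, and \eqref{eq:aug} provides an element of gain at least $d_{i}/k>0$ at $\SG_{i}$. In particular $\ell\neq\bar{k}$, so $\ell=k$. For $i<k$ we obtain $d_{i+1}\leq(1-\frac{\alpha}{k})d_{i}\leq\e^{-\alpha/k}d_{i}$, and hence $d_{k}\leq\e^{-\alpha}d_{0}\leq\e^{-\alpha}\gamma f(\SO_{k})$.
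\end{proof}

\subsection{A Critical Function}

For the lower bound, take an integer $k>\alpha$ and let $U=A\cup B$ for disjoint sets $A$ and $B$ of size $k$. Put $p:=\frac{\alpha}{k}$ and $c:=\frac{\alpha}{k+1}$, so that $0<c<p<1$. With $x^{+}:=\max\{x,0\}$, let
\[
r(X):=(1-p)^{|X\cap A|}\qquad\text{and}\qquad h(X):=\frac{c}{\gamma}\bigl(|X\cap B|-1+\gamma\bigr)^{+}.
\]
Thus $h(\emptyset)=0$, the first element of $B$ raises $h$ by $c$, and each further one raises it by $c/\gamma\geq c$. Abbreviating $r=r(X)$ and $h=h(X)$, we define
\begin{equation}\label{eq:F}
F(X):=h+(1-r)(1-h)^{+}=rh+(1-r)\max\{1,h\}.
\end{equation}
The two expressions agree because $\max\{1,h\}=h+(1-h)^{+}$. One may think of $h$ as savings, and of the elements of $A$ as lottery tickets that win independently with probability $p$. A win tops the savings up to $1$, and $F$ is the expected outcome.

We read off the gains in $A$ from the first expression and those in $B$ from the second:
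\begin{equation}\label{eq:gains}
F(a\mid X)=pr(1-h)^{+}\quad(a\in A\setminus X),\qquad F(b\mid X)\geq cr\quad(b\in B\setminus X).
\end{equation}
In particular, $F$ is monotone, with $F(\emptyset)=0$.

\begin{prop}\label{prop:order}
For every tie-breaking rule, the greedy algorithm on $F$ yields $\SG_{k}=A$.
\end{prop}

\begin{proof}
At $X\subsetneq A$, each remaining element of $A$ has gain $pr$. An element of $B$ raises $h$ from $0$ to $c<1$, so its gain is exactly $cr<pr$.
\end{proof}

The next lemma is the core of the proof.

\begin{lem}\label{lem:aug}
The function $F$ satisfies \eqref{eq:sum} for all $X,Y\subseteq U$. Hence $F\in\cF_{\gamma,\alpha}$.
\end{lem}

\begin{proof}
Suppose that $Y\setminus X$ has $s$ elements in $A$ and $t$ elements in $B$. Write $r,h$ for the values at $X$, and $r'\leq r$, $h'\geq h$ for those at $X\cup Y$. Each element of $B$ raises $\gamma h$ by at most $c$. With $\gamma\leq\alpha$, $kc\leq\alpha$, and Bernoulli's inequality, this gives
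\[
\gamma h'\leq\alpha h+tc,\qquad\gamma\max\{1,h'\}\leq\alpha,\qquad r-r'\leq spr.
\]
Split $1-r'=(1-r)+(r-r')$ in the first expression for $F(X\cup Y)$, use the identity in \eqref{eq:F}, and apply these three bounds in turn. As $\gamma\leq1$, we get
\begin{align*}
\gamma F(X\cup Y)&=\gamma rh'+\gamma(1-r)\max\{1,h'\}+\gamma(r-r')(1-h')^{+}\\
&\leq r(\alpha h+tc)+\alpha(1-r)+spr(1-h)^{+}\\
&\leq\alpha F(X)+\sum_{y\in Y}F(y\mid X).
\end{align*}
The last step uses $rh+(1-r)\leq F(X)$ and \eqref{eq:gains}.
\end{proof}

It remains to compare the two blocks.

\begin{thm}\label{thm:lower}
For every tie-breaking rule, the greedy algorithm has approximation ratio at least $\frac{\alpha}{\gamma}\cdot\frac{\e^{\alpha}}{\e^{\alpha}-1}$ on $\cF_{\gamma,\alpha}$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:order} and Lemma~\ref{lem:aug}, for every integer $k>\alpha$ the ratio is at least
\[
\frac{F(B)}{F(A)}=\frac{h(B)}{1-r(A)}=\frac{\alpha}{\gamma}\cdot\frac{k-1+\gamma}{k+1}\cdot\frac{1}{1-(1-\frac{\alpha}{k})^{k}}\ \xrightarrow{\,k\to\infty\,}\ \frac{\alpha}{\gamma}\cdot\frac{1}{1-\e^{-\alpha}}.\qedhere
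\]
\end{proof}

Since $\cF_{\gamma,\alpha}\subseteq\wF_{\gamma,\alpha}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} prove both Theorem~\ref{thm:main} and Corollary~\ref{cor:strong}.

\section{Outlook}

The upper bound needs \eqref{eq:aug} only along the greedy run, while our instances satisfy the stronger inequality \eqref{eq:sum} everywhere. Every class between these two extremes therefore has the same approximation ratio. For $\alpha=\gamma$, inequality \eqref{eq:sum} says that the submodularity ratio is at least $\gamma$ on all sets, so the same family also recovers the lower bound $\frac{\e^{\gamma}}{\e^{\gamma}-1}$ of Bian et al.~\cite{BBKT}.

For $\gamma=1$ and integral $\alpha$, Disser and Weckbecker~\cite{DW} showed that the bound is already tight for a multi-commodity flow problem. It would be interesting to find a comparably natural problem for the remaining parameters. We have not addressed their broader question of characterizing all greedily approximable objectives.

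\end{document}
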